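\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\zadv}{\boldsymbol{z}^{(\mathrm{adv})}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Compression, Revisited: A Short Proof of the\\ Quadratic Black-Box Attack on $\ell_2$ Sketches}
\author{Claude}
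\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear sketch that is queried repeatedly leaks information about its matrix. Ahmadian, Cohen, and Stemmer showed that, for any matrix with $k$ rows and any responder, one batch of $\tilde O(k^2)$ norm queries either receives many wrong answers or reveals an input that fools the optimal estimator for the query distribution.

We give a short, elementary proof of their theorem, with $O(k^2)$ queries. We make the entire query Gaussian. A certain difference of a signal term and a noise term is then \emph{independent of the sketch}, so answers that correlate with the signal must also correlate with the noise. One covariance computation takes the place of the gain lemma of earlier analyses, and no reduction from norm estimation to signal estimation is needed.
\end{abstract}

\section{Introduction}

A linear sketch stores a vector $\bv\in\R^n$ as $A\bv$, where $A\in\R^{k\times n}$ and $k\ll n$. With a Johnson--Lindenstrauss (JL) or AMS matrix~\citep{JL84,AMS99}, the sketch gives good estimates of $\|\bv\|_2$ for exponentially many inputs, provided that they are chosen independently of $A$. In the \emph{black-box model}, an adversary tries to break this independence. It submits vectors, a \emph{responder} estimates their norms from their sketches, and the adversary uses the estimates to look for an input on which the sketch is misleading.

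On the positive side, suitably randomized estimators withstand $\tilde\Omega(k^2)$ adaptive queries~\citep{HKMMS20,Blanc23}. On the negative side, \citet{HW13} gave a polynomial-size attack on arbitrary matrices. Attacks of linear size are known for the standard JL and AMS estimators~\citep{CN20,BJWY20}, and one of quadratic size for AMS with an arbitrary responder~\citep{CNSS23}; see~\citep{WZ26} for a survey. \citet{ACS25} (ACS) obtained a single-batch attack of size $\tilde O(k^2)$ in which both the matrix and the responder are arbitrary. Their theorem is our subject.

The ACS proof converts answers about the norm into answers about one signal coordinate. It bounds the variance of the optimal signal estimator from below, using a combinatorial classification of the columns and an orthogonalization procedure. It then proves a \emph{gain lemma} by estimating an integral in seven pieces: a rule with small expected error correlates with the error of that estimator. Finally it accumulates the gains over the queries.

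The closest later work is by \citet{CS26}, who use many adaptive rounds to force errors from the responder itself. Their analysis, as laid out in their Sections 3 and 4, has the same four steps, with a more general gain lemma and a variance bound that loses no logarithm. In view of that bound, we do not regard the removal of logarithms below as new. Our contribution is the proof.

\subsection{Overview of contributions}

We prove the main theorem of ACS~\citep[Theorem 1.1]{ACS25} in the following explicit form.

\begin{theorem}[Attack properties]\label{main:thm}
For every $\alpha\in(0,1)$ there are families $\mathcal F_n$ of distributions on $\R^n$ with the following property. Let $\gamma\ge1$, let $A\in\R^{k\times n}$, and suppose that
\[
n,\,r\;\ge\;C(1-\alpha)^{-4}\gamma^2k^2,
\]
where $C$ is an absolute constant. Draw $\mathcal D$ uniformly from $\mathcal F_n$ and submit $r$ i.i.d.\ queries from $\mathcal D$ to any responder. With probability at least $0.9$,
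\begin{enumerate}[label=(\roman*)]
\item the relative error exceeds $\alpha$ in at least a $\delta(\alpha)=((1-\alpha)/160)^2$ fraction of the answers, or
\item the attack outputs a unit vector on which the optimal estimator for $A$ and $\mathcal D$ returns more than $\gamma$.
\end{enumerate}
\end{theorem}

The case $\alpha=0.99$, for example, implies the statement for all smaller $\alpha$, with a single family, an absolute error fraction, and $O(\gamma^2k^2)$ queries. ACS allow $O(\gamma^2\alpha^{-2}k^2\log^2k)$ queries. We display two dependencies that their statement omits: $n$ grows with $\gamma$, and the constant grows as $\alpha\to1$. Appendix~\ref{range:sec} shows that both are unavoidable. For the norm gap task, in which ACS formalize their result, we obtain absolute constants for all $\alpha\in(0,1]$ (Theorem~\ref{efficacy:thm}).

We use the ACS attack with a different signal distribution. A query is a signal on one coordinate plus Gaussian noise $\bz$. Each answer is turned into a sign $s$, and the output is the normalized sum of the vectors $s\bz$. Our signal is an affine function of a standard Gaussian $\xi$. The optimal estimator sees the noise through a linear form $\ip{\bp}{\bz}$, and we exhibit a variable
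\[
Y=a\,\xi-b\,\ip{\bp}{\bz},\qquad a,b>0,
\]
that is uncorrelated with the sketch, and therefore independent of it. Whatever the responder does, $\sum sY$ has order $\sqrt r$. Correct answers make $\sum s\xi$ grow linearly in $r$. Hence $\sum s\ip{\bp}{\bz}$ grows linearly too, and this is the bias we want.

Correctness enters only through a pointwise inequality on the answers actually given. We never consider the expected error of a response rule, and we need neither concentration of the noise norm nor separate cases for zero columns and very noisy sketches.

\paragraph{Origins of the ideas.}
The signed-sum attack, the comparison of its bias with its norm, and the statements of Lemmas~\ref{estimator:lem} and~\ref{norm:lem} follow ACS, who build on~\citep{CN20,CNSS23}. That a responder cannot see the kernel component of a Gaussian query is central to~\citep{HW13}. Our $Y$ is a multiple of the derivative of the log-density of the query along a kernel vector, so the argument is a relative of fingerprinting lemmas~\citep{BSU17} and score attacks~\citep{CWZ23}. \citet{Nar23} simplified fingerprinting proofs by choosing a conjugate prior, which is the role of our Gaussian signal. Leverage scores are a standard tool~\citep{Woo14}.

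\paragraph{Universality and limitations.}
The responder may be randomized and adaptive, and may know the matrix, the query distribution, and all earlier queries. As in ACS, the output defeats the optimal estimator, which need not be the estimator that the responder uses. We do not pursue the savings at small $\alpha$ obtained in~\citep{CS26}.

\paragraph{Roadmap.}
Section~\ref{attack:sec} specifies the attack. Section~\ref{analysis:sec} derives the theorem from four short lemmas, which are proved in Appendices~\ref{estimator:sec}--\ref{norm:sec}.

\section{Preliminaries}\label{prelims:sec}

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\be_h$ is the $h$th standard basis vector. For $M\subset[n]$ of size $m$, a vector $\bz\sim\mathcal N_{n,M}$ has independent $\mathcal N(0,1/m)$ entries on $M$ and zeros elsewhere.

A responder's $t$th answer is any measurable function of $A$, the query distribution, private coins, the sketches of all $r$ queries, and the first $t-1$ queries themselves. This covers both a responder that receives the whole batch at once and one that sees the attacker's state after each answer.

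We use the inequalities of Markov and Chebyshev, and the fact that uncorrelated jointly Gaussian vectors are independent. To identify the optimal estimator we also use two textbook facts~\citep{LC98}. The family $\{\mathcal N(w,\sigma^2):w\in\R\}$ is complete. An unbiased estimator that is a complete sufficient statistic is the almost surely unique unbiased estimator of minimum variance.

\section{Attack description}\label{attack:sec}

\begin{definition}[Gap problem]\label{gap:def}
Let $B\ge2$. A response $s\in\{-1,1\}$ to a query $\bv$ is \emph{incorrect} if $s=1$ and $\|\bv\|\le1$, or if $s=-1$ and $\|\bv\|\ge B$. Otherwise it is \emph{correct}.
\end{definition}

\begin{algorithm}[ht]
\caption{Single-batch attack with a Gaussian signal}\label{attack:alg}
\DontPrintSemicolon
\KwIn{dimension $n$, support size $m<n$, number of queries $r$, threshold $B$}
Choose $h\in[n]$, and then $M\subseteq[n]\setminus\{h\}$ of size $m$, uniformly at random\;
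\For{$t\in[r]$}{
  Draw $\xi^{(t)}\sim\mathcal N(0,1)$ and $\bz^{(t)}\sim\mathcal N_{n,M}$ independently\;
  Submit $\bv^{(t)}=B(1+\xi^{(t)})\,\be_h+\tfrac12\bz^{(t)}$ and receive $s^{(t)}\in\{-1,1\}$\;
}
$\bZ\gets\sum_t s^{(t)}\bz^{(t)}$\;
\Return{$\zadv=\bZ/\|\bZ\|$}
\end{algorithm}

\begin{theorem}[Attack efficacy]\label{efficacy:thm}
Let $B\ge2$ and $\gamma\ge1$, and put
\[
N=10^8B^4\gamma^2k^2,\qquad \delta=(80B)^{-2}.
\]
Run Algorithm~\ref{attack:alg} with $m,r\ge N$ against any $A\in\R^{k\times n}$ and any responder. With probability at least $0.9$, at least $\delta r$ responses are incorrect or $\zadv$ is $\gamma$-adversarial (Definition~\ref{adv:def}).
\end{theorem}

\subsection{Parameter setting}\label{param:sec}

The $(1,\alpha)$-gap problem of ACS has thresholds $1$ and $1+\alpha$. For $\alpha\le1$, a response that is incorrect with $B=2$ is also incorrect for that problem. So $B=2$ gives the guarantee of their Theorem 3.2.

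To obtain Theorem~\ref{main:thm}, take $B=2/(1-\alpha)$ and $m=n-1$, and let $\mathcal F_n$ consist of the $n$ query distributions indexed by $h$. Set $s=1$ if the returned estimate is at least $2$, and $s=-1$ otherwise. An estimate with relative error at most $\alpha$ is below $2$ when $\|\bv\|\le1$, and is at least $2$ when $\|\bv\|\ge B$. Thus every incorrect sign comes from an estimate with relative error greater than $\alpha$.

\section{Analysis of the attack}\label{analysis:sec}

Condition on the set $M\cup\{h\}$ and delete all other columns of $A$. We may then assume that $n=m+1$, that $h$ is uniform in $[n]$, and that $M=[n]\setminus\{h\}$. Let $P$ be the orthogonal projection onto the row space of $A$, and put
\[
\bp=P\be_h,\qquad \ell=P_{hh}=\ip{\bp}{\be_h}=\|\bp\|^2\in[0,1].
\]
The number $\ell$ is the \emph{leverage score} of column $h$. Since $AP=A$, and since $\bp-\ell\be_h$ is the restriction of $\bp$ to $M$, we have
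\begin{equation}\label{basic:eq}
A(\be_h-\bp)=\boldsymbol 0,\qquad
\E\bigl[\ip{\bp}{\bz}\,\bz\bigr]=\frac{\bp-\ell\be_h}{m}\quad\text{for }\bz\sim\mathcal N_{n,M}.
\end{equation}
In the four lemmas below, $h$ is fixed.

\subsection{The optimal estimator}

Following ACS, the \emph{optimal estimator} is the minimum-variance unbiased estimator of the signal $w$ from the sketch of $w\be_h+\frac12\bz$. Remark~\ref{bayes:rem} treats the Bayes estimator of the norm as well.

\begin{lemma}[Formula for the estimator]\label{estimator:lem}
If $\ell>0$, the optimal estimator is $T(A\bv)=\ip{\bp}{\bv}/\ell$. It is a complete sufficient statistic for $w$, with distribution $\mathcal N\bigl(w,\frac{1-\ell}{4m\ell}\bigr)$.
\end{lemma}

\begin{definition}[Adversarial vector~\citep{ACS25}]\label{adv:def}
A unit vector $\bu$ supported on $M$ is \emph{$\gamma$-adversarial} if $\ell>0$ and $|T(A\bu)|>\gamma$.
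\end{definition}

\subsection{A variable that the responder cannot see}

For each query define
\begin{equation}\label{Y:eq}
Y^{(t)}=(1-\ell)\,\xi^{(t)}-2Bm\,\ip{\bp}{\bz^{(t)}}.
\end{equation}
The coefficients make the covariance of $Y^{(t)}$ with the query a multiple of the kernel vector $\be_h-\bp$.

\begin{lemma}[Hidden variable]\label{hidden:lem}
For every responder, $\E\bigl(\sum_t s^{(t)}Y^{(t)}\bigr)^2\le r\,(1+4B^2m\ell)$.
\end{lemma}

\subsection{The signed sums of signal and noise}

The remaining two lemmas do not involve $A$. They hold even if the signs are chosen with full knowledge of the queries.

\begin{lemma}[Signed signal]\label{signal:lem}
With probability at least $1-10^4B^2/r$, every sequence of responses of which at most $\delta r$ are incorrect satisfies $\sum_t s^{(t)}\xi^{(t)}\ge r/(20B)$.
\end{lemma}

\begin{lemma}[Signed noise]\label{norm:lem}
With probability at least $1-(2/e)^r$, every sequence of responses satisfies $\|\bZ\|^2\le4r^2(1/m+1/r)$.
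\end{lemma}

\subsection{Proof of the attack efficacy theorem}

\begin{proof}[Proof of Theorem~\ref{efficacy:thm}]
The leverage scores sum to $\operatorname{tr}P\le k$. By Markov's inequality, with probability at least $0.95$ the index $h$ satisfies
\begin{equation}\label{lev:eq}
m\ell\le20k.
\end{equation}
Fix such an $h$. Then $\ell\le1/2$ and $1+4B^2m\ell\le81B^2k$, so Lemma~\ref{hidden:lem} gives
\[
\Pr\Bigl[\sum_t s^{(t)}Y^{(t)}>\frac{r}{80B}\Bigr]\le\frac{(80B)^2\cdot81B^2k}{r}<0.01 .
\]
The failure probabilities in Lemmas~\ref{signal:lem} and~\ref{norm:lem} are also below $0.01$. With probability at least $0.9$ overall, \eqref{lev:eq} holds and none of these three failures occurs.

Suppose that this is the case and that fewer than $\delta r$ responses are incorrect. Multiplying \eqref{Y:eq} by $s^{(t)}$ and summing,
\[
2Bm\,\ip{\bp}{\bZ}=(1-\ell)\sum_t s^{(t)}\xi^{(t)}-\sum_t s^{(t)}Y^{(t)}
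\;\ge\;\frac{r}{40B}-\frac{r}{80B}=\frac{r}{80B}.
\]
In particular $\bp$ and $\bZ$ are nonzero, so $T$ and $\zadv$ are defined. Lemma~\ref{norm:lem} gives $\|\bZ\|\le3r/\sqrt N$. Therefore
\begin{equation}\label{final:eq}
T(A\zadv)=\frac{\ip{\bp}{\bZ}}{\ell\,\|\bZ\|}\;\ge\;\frac{\sqrt N}{480B^2m\ell}\;\ge\;\frac{10^4B^2\gamma k}{9600B^2k}>\gamma,
\end{equation}
and $\zadv$ is $\gamma$-adversarial.
\end{proof}

\begin{remark}[The Bayes estimator of the norm]\label{bayes:rem}
One could instead call optimal the estimator $R(\boldsymbol y)=\E[\,\|\bv\|\mid A\bv=\boldsymbol y\,]$, which minimizes the mean squared error for the norm under $\mathcal D$. The same vector defeats it. The signal has prior $\mathcal N(B,B^2)$, so by Lemma~\ref{estimator:lem} its posterior mean is $\lambda T+(1-\lambda)B$, where $\lambda=B^2/(B^2+\frac{1-\ell}{4m\ell})$. Since the norm is at least the signal, \eqref{lev:eq} and \eqref{final:eq} give
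\[
R(A\zadv)\ge\lambda\,T(A\zadv)\ge\frac{\sqrt N}{480\,(B^2m\ell+1/4)}\ge\frac{10^4B^2\gamma k}{9600B^2k+120}>\gamma .
\]
\end{remark}

\section{Conclusion}

The single-batch attack rests on two facts about the matrix: $\be_h-P\be_h$ lies in its kernel, and $\operatorname{tr}P\le k$. The first transfers correlation from the signal to the noise, and the second makes the resulting bias $\Omega(1/k)$ per query. It would be interesting to know whether a Gaussian signal also shortens the analysis of the multi-round attack of~\citep{CS26}, in which the noise covariance changes between rounds.

\appendix

\section{Formula for the estimator}\label{estimator:sec}

\begin{proof}[Proof of Lemma~\ref{estimator:lem}]
Let $Q$ project onto the orthogonal complement of $\bp$ within the row space. Knowing $A\bv$ is equivalent to knowing $P\bv$, and hence to knowing the pair $(\ip{\bp}{\bv}/\ell,\,Q\bv)$. Since $Q\be_h=Q\bp=\boldsymbol 0$, for $\bv=w\be_h+\frac12\bz$ this pair is
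\[
\Bigl(w+\frac{\ip{\bp}{\bz}}{2\ell},\ \tfrac12Q\bz\Bigr).
\]
By \eqref{basic:eq}, its components are uncorrelated, and so independent. The law of the second does not involve $w$, so the first is sufficient. Its law is $\mathcal N(w,\frac{1-\ell}{4m\ell})$, because $\E\ip{\bp}{\bz}^2=\ell(1-\ell)/m$. It is therefore also unbiased and complete, and hence optimal.
\end{proof}

\section{Proof of the hidden variable lemma}\label{hidden:sec}

\begin{proof}[Proof of Lemma~\ref{hidden:lem}]
Consider one query and drop the superscript. We have $\E Y=0$ and, by \eqref{basic:eq},
\[
\E[Y\bv]=B(1-\ell)\,\be_h-B(\bp-\ell\be_h)=B(\be_h-\bp)\in\ker A .
\]
Thus $Y$ and $A\bv$ are uncorrelated. They are jointly Gaussian, so they are independent.

It follows that $Y^{(t)}$ is independent of the collection consisting of $A\bv^{(t)}$, all the other queries, and the responder's coins. For $j<t$, this collection determines $s^{(j)}$, $Y^{(j)}$, and $s^{(t)}$. Hence $\E[s^{(j)}Y^{(j)}s^{(t)}Y^{(t)}]=0$, and
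\[
\E\Bigl(\sum_t s^{(t)}Y^{(t)}\Bigr)^2=r\,\E Y^2=r\bigl((1-\ell)^2+4B^2m\,\ell(1-\ell)\bigr)\le r\,(1+4B^2m\ell).\qedhere
\]
\end{proof}

\section{Proof of the signed signal lemma}\label{signal:sec}

\begin{proof}[Proof of Lemma~\ref{signal:lem}]
Put $X=\xi+\mathbf 1\{\|\bv\|\le1\}$. We first check that
\[
s\xi\ge X\quad\text{for every correct response }s.
\]
If $s=1$, then $\|\bv\|>1$ and equality holds. If $s=-1$, then $B(1+\xi)\le\|\bv\|<B$, so $\xi<0$ and $-\xi\ge\xi$. If in addition $\|\bv\|\le1$, then $\xi\le1/B-1\le-1/2$, so $-\xi\ge\xi+1$.

Flipping an incorrect response makes it correct and changes $s\xi$ by $2|\xi|$. So if at most $\delta r$ responses are incorrect, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs:eq}
\sum_t s^{(t)}\xi^{(t)}\ge\sum_tX^{(t)}-2\Bigl(\delta r\sum_t(\xi^{(t)})^2\Bigr)^{1/2}.
\end{equation}
The right side does not depend on the responses, and both of its sums have i.i.d.\ terms.

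We have $\|\bv\|\le1$ whenever $|1+\xi|\le1/(2B)$ and $\|\bz\|^2\le3$. The first event has probability at least $0.18/B$, since the standard normal density exceeds $0.18$ on $[-5/4,-3/4]$. The second is independent of the first and has probability at least $2/3$, by Markov's inequality. Hence $\E X\ge0.12/B$. Also $\operatorname{Var}X\le(1+\frac12)^2<3$ and $\operatorname{Var}(\xi^2)=2$. By Chebyshev's inequality,
\[
\sum_tX^{(t)}\ge\frac{r}{10B}\qquad\text{and}\qquad\sum_t(\xi^{(t)})^2\le4r
\]
except with probability at most $7500B^2/r+2/(9r)\le10^4B^2/r$. The right side of \eqref{cs:eq} is then at least $r/(10B)-4\sqrt\delta\,r=r/(20B)$.
\end{proof}

\section{Proof of the signed noise lemma}\label{norm:sec}

\begin{proof}[Proof of Lemma~\ref{norm:lem}]
For fixed signs, $\|\bZ\|^2$ is distributed as $(r/m)\|\bg\|^2$ with $\bg\sim\mathcal N(0,I_m)$. Since $\E e^{\|\bg\|^2/4}=2^{m/2}\le e^m$, Markov's inequality gives $\Pr[\|\bg\|^2>4(r+m)]\le e^{-r}$. Take a union bound over the $2^r$ sign sequences.
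\end{proof}

\section{The range of the parameters}\label{range:sec}

This appendix is not used in the proof. It shows that the two dependencies noted after Theorem~\ref{main:thm} cannot be dropped.

Consider any attack that chooses $h$, $M$, and $r$ nonzero queries in advance, and then outputs a unit vector $\bu$ supported on $M$. Say that it succeeds if outcome (i) holds with a given $\delta(\alpha)>0$, or if $\bu$ is $\gamma$-adversarial. Let $A$ have i.i.d.\ $\mathcal N(0,1/k)$ entries. An upper bound on the success probability for this random matrix also holds for some fixed matrix. With $P$ as in Section~\ref{analysis:sec}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ratio:eq}
|T(A\bu)|\le\|P\bu\|/\|P\be_h\|.
\end{equation}

\paragraph{The dimension must grow with $\gamma$.}
Fix $\alpha$ and let the responder return $\|A\bv\|$. For large $k$, each answer has relative error above $\alpha$ with probability at most $\delta(\alpha)/2$. Outcome (i) then has probability at most $1/2$, for every $r$. For fixed $n$, the minimum of $\|P\be_h\|$ over all $h$ and $M$ is almost surely positive. By \eqref{ratio:eq}, the probability that any $\gamma$-adversarial vector exists tends to $0$ as $\gamma\to\infty$.

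\paragraph{The number of queries must grow as $\alpha\to1$.}
Write $1-\alpha=e^{-3L}$, and let the responder return $\|A\bv\|e^{-U}$ with a fresh $U$ uniform on $[L,2L]$. Put $\eta=\ln(\|A\bv\|/\|\bv\|)$. The number $\kappa=\E|\eta|$ is finite and depends only on $k$. An answer has relative error at most $\alpha$ when $|\eta|\le L$, so outcome (i) has probability at most $r\kappa/L$.

Shifting $U$ by $\eta$ changes its law by at most $|\eta|/L$ in total variation. So replacing all answers by $\|\bv\|e^{-U}$ changes the probability of any event by at most $r\kappa/L$. After this replacement, $(h,M,\bu)$ is independent of $A$. By rotation invariance, $\|P\bu\|$ and $\|P\be_h\|$ are then exchangeable, and \eqref{ratio:eq} gives $\Pr[|T(A\bu)|>1]\le1/2$. The attack thus succeeds with probability at most $1/2+2r\kappa/L$. For every $n$ and $\gamma\ge1$, success with probability $0.9$ therefore requires
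\[
r\ge\frac{1}{15\kappa}\ln\frac1{1-\alpha}.
\]

\end{document}
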